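# ONE-STEP *L*-ESTIMATORS AND THEIR RELATION TO *M*-ESTIMATORS FOR ARBITRARY ERROR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much smoothness of the error distribution $F$ is needed in the second order theory of *L*- and *M*-estimators in the linear model. The dimension is fixed, the design has bounded fourth moments, the one-step *L*-estimators are of type II without quantile terms, and the *M*-estimators have known scale. For trimmed weights of bounded variation, one step from a minimum Kolmogorov distance estimator has a finite sample Bahadur representation for every $F$, including discrete and singular laws. The remainder is $O_p(n^{-1})$ for Lipschitz weights. For unimodal weights with a flat top, the bound is locally minimax among all estimators, up to constants, at every $F$. For Lipschitz weights, under moment and non-degeneracy conditions, related *L*- and *M*-estimators differ by at most the order of $\int\{F(y+n^{-1/2})-F(y)\}^2dy$. If the weight function has slope bounded below by a positive constant where $F$ is irregular, then the $O_p(n^{-1})$ relation of Jurečková and Welsh holds for all root-$n$ consistent initial estimators if and only if $F$ has a square integrable density.

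*Key words and phrases:* Bahadur representation, concentration function, gross error model, minimax lower bound, minimum distance estimator, trimmed mean.

## 1. Introduction

Let

$$Y_j=x_j'\theta_0+Z_j,\qquad 1\le j\le n, \tag{1.1}$$

where the $x_j\in\mathbb R^p$, $p\ge2$, are known vectors with first component 1, and the $Z_j$ are independent copies of a variable $Z$ with distribution function $F$. The intercept is absorbed in $F$, so that $\theta_0$ belongs to $\mathcal T=\{t\in\mathbb R^p:t_1=0\}$. We use coordinates in which $n^{-1}\sum x_jx_j'$ is the identity, and write $a_1=(1,0,\dots,0)'$.

Given a weight function $h$ on $[0,1]$, put $H(u)=\int_0^uh$, assume $H(1)=1$, and let $T(G)=\int_0^1G^{-1}(u)h(u)du$. Let $\theta_n\in\mathcal T$ be an initial estimator and $G_n$ the empirical distribution function of the residuals $r_j=Y_j-x_j'\theta_n$. The type II one-step *L*-estimator of Welsh (1987*b*) is

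$$\lambda_n=\theta_n+T(G_n)a_1-n^{-1}\sum_{j=1}^nx_j\int\{I(r_j\le y)-G_n(y)\}h(G_n(y))dy. \tag{1.2}$$

Its score function, linear term and remainder are

$$\psi_F(z)=-\int\{I(z\le y)-F(y)\}h(F(y))dy,\qquad \ell_n=n^{-1}\sum_{j=1}^nx_j\psi_F(Z_j),$$

$$R_n=\lambda_n-\theta_0-T(F)a_1-\ell_n .$$

A *related M-estimator*, with scale treated as known, is a sequence $\mu_n$ such that

$$n^{-1}\sum_{j=1}^nx_j\psi_F(Y_j-x_j'\mu_n)=O_p(n^{-1}),\qquad \mu_n-\theta_0=O_p(n^{-1/2}). \tag{1.3}$$

Jurečková and Welsh (1990) proved that both $R_n$ and $\lambda_n-\mu_n-T(F)a_1$ are $O_p(n^{-1})$ for every root-$n$ consistent $\theta_n$. Among their assumptions is their Condition (L2), that $F$ has a positive, bounded, uniformly continuous density. They observed that this is more than the location problem needs, and attributed it to the weak convergence of the residual empirical process. Indeed, location *L*-estimators with smooth weights need no density (Stigler (1974), Boos (1979)), and the trimmed mean is asymptotically normal as soon as $F^{-1}$ is continuous at the trimming points (Stigler (1973)). The difference matters for robustness, because every gross error neighbourhood contains distributions which violate (L2).

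To our knowledge, the general theory of regression *L*-estimators has continued to assume a regular density. This applies to the one-step construction (Welsh (1987*a*, 1987*b*), Ren (1994)) and to estimators built from regression quantiles (Koenker and Portnoy (1987), Gutenbrunner and Jurečková (1992)). Welsh and Ronchetti (2002) examined the higher order effect of the initial estimator on one-step *M*-estimators in regular cases.

We show that the two conclusions of Jurečková and Welsh can be extended by different amounts. The representation of $\lambda_n$ needs no smoothness of $F$ at all, provided that the initial estimator is suitably chosen. We use a minimiser $\theta_n^K$ over $b\in\mathcal T$ of

$$D_n(b)=\sup_y\Big|n^{-1}\sum_{j=1}^n(x_j-a_1)I(Y_j-x_j'b\le y)\Big|. \tag{1.4}$$

For Lipschitz weights we can also use the Wilcoxon estimator $\theta_n^W$, which minimises

$$\sum_{j,k}|(Y_j-x_j'b)-(Y_k-x_k'b)|. \tag{1.5}$$

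In contrast, the relation to $\mu_n$ has a threshold at square integrable densities, under the conditions stated in Theorem 6.1. Below this threshold, starting from least squares or taking a second step can also destroy the $O_p(n^{-1})$ representation of $\lambda_n$.

Neither initial estimator is new. For (1.4) see Rao, Schuster and Littell (1975) and Koul (2002), and for (1.5) see Jurečková (1971) and Jaeckel (1972). It is also known that irregular errors can accelerate estimation (for example, Knight (1998)). Drees, Neumeyer and Selk (2019) used this effect to control residual distribution functions in boundary regression. What we add is that, for (1.4) and (1.5), the acceleration compensates for the irregularity in the *L*-step, whatever $F$ may be.

Section 2 lists the conditions. Section 3 gives the representations for *L*-estimators and Section 4 the lower bounds. Section 5 treats *M*-estimators, and Section 6 compares the two classes. We do not treat type I estimators, quantile terms or studentised *M*-estimators.

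## 2. Notation and conditions

The design may depend on $n$, and is always assumed to satisfy the following.

CONDITION. (i) $x_{j1}=1$ and $n^{-1}\sum x_jx_j'$ is the identity matrix;
(ii) $n^{-1}\sum|x_j|^4\le M$.

The design conditions of Jurečková and Welsh imply these after a linear change of coordinates. For a unit vector $e\in\mathcal T$, the numbers $\xi_j=x_j'e$ have mean 0, mean square 1 and mean fourth power at most $M$. Hölder's inequality therefore gives

$$n^{-1}\sum\xi_j^+=(2n)^{-1}\sum|\xi_j|\ge(4M)^{-1/2}. \tag{2.1}$$

Each theorem uses some of the following conditions.

CONDITION. (H1) $h$ is *trimmed*, that is, it vanishes outside $[\alpha,1-\alpha]$ for some $\alpha>0$. It has bounded variation, and its value at a jump lies between its one-sided limits.

(H2) $h$ is Lipschitz with constant $L$, and either $h$ is trimmed or $E|Z|<\infty$.

(H3) For some $u_1<u_2$, $h$ is non-decreasing on $[0,u_2]$ and non-increasing on $[u_1,1]$.

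(H4) There are $0<\kappa\le L$, $\eta>0$ and $-\infty\le y_1<y_2\le\infty$ such that $h'\ge\kappa$ almost everywhere on $(F(y_1),F(y_2))$, and $F$ is Lipschitz on $(-\infty,y_1+\eta]$ and on $[y_2-\eta,\infty)$. These two intervals may be empty.

(H5) $0<E\psi_F(Z)^2<\infty$, $Eh(F(Z))>0$ and $Eh(F(Z-))>0$.

Conditions (H3) and (H4) are used only for lower bounds. Ordinary and smoothly trimmed means satisfy (H1) and (H3). Condition (H4) holds for every $F$ if $h'\ge\kappa$ throughout $(0,1)$. For trimmed $h$, it places the irregular part of $F$ where $h$ increases. Given (H2), Condition (H5) is automatic if $F$ is continuous and either $h$ is trimmed or $EZ^2<\infty$.

Let $\nu=|dh|$, let $V$ be its total mass, and let $q=F^{-1}$ be the left continuous quantile function. We measure irregularity by

$$Q(s)=\sup_y\{F(y+s)-F(y)\},\qquad B(s)=\int\{F(y+s)-F(y)\}^2dy,$$

and, under (H1), by

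$$\Omega_F(\varepsilon)=\int\{q(u+\varepsilon)-q(u-\varepsilon)\}\nu(du),\qquad0<\varepsilon<\alpha .$$

The concentration function $Q$ is non-decreasing and subadditive on $[0,\infty)$. We often use the fact that, for $g$ of bounded variation on $\mathbb R$,

$$\int\{g(y+s)-g(y)\}dy=s\{g(\infty)-g(-\infty)\}. \tag{2.2}$$

LEMMA 2.1. *The function $B$ is even, convex, and positive except at $0$. For $s>0$ and $k\ge1$,*

$$B(ks)\le4k^2B(s),\qquad \tfrac14B(1)\min(s,s^2)\le B(s)\le sQ(s). \tag{2.3}$$

*As $s\downarrow0$, $B(s)/s\to P(Z_1=Z_2)$. Also, $B(s)/s^2\to\int f^2$ if $F$ has a square integrable density $f$, and $B(s)/s^2\to\infty$ otherwise.*

PROOF. By Fubini's theorem, $B(s)=E(|s|-|Z_1-Z_2|)^+$. This gives the first assertion and the first limit. Minkowski's inequality shows that $B^{1/2}$ is subadditive, so $B(ks)\le\lceil k\rceil^2B(s)$. The lower bound in (2.3) follows from this for $s\le1$, and from convexity for $s\ge1$. The upper bound follows from (2.2).

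Finally, $B(s)/s^2$ is the squared $L^2$ norm of the density $f_s=\{F(\cdot+s)-F\}/s$. If $f\in L^2$, then $f_s\to f$ in $L^2$. Conversely, if $f_s$ is bounded in $L^2$ along a sequence $s\downarrow 0$, any weak limit point is a density of $F$. □

The minima in (1.4) and (1.5) are attained, since the first function takes finitely many values and the second is convex and coercive on $\mathcal T$. Any measurable choice of minimiser is allowed. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $p$ and $M$, and stochastic orders refer to fixed $F$ and $h$. We use the Paley–Zygmund inequality in the form $P(X\ge EX/2)\ge(EX)^2/(4EX^2)$ for $X\ge0$.

## 3. Representations for one-step *L*-estimators

In place of weak convergence of the residual process, we use a bound on

$$W_n=\sup_{t\in\mathbb R^p}\Big|n^{-1}\sum_{j=1}^nx_jx_j'\{I(Z_j\le x_j't)-F(x_j't)\}\Big|,$$

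where the matrix norm is Euclidean. Since $x_{j1}=1$, the supremum covers all thresholds $y+x_j't$. For the same reason, $W_n$ also bounds the corresponding sums with weights $x_j$ or 1.

LEMMA 3.1. *For all $n$, $F$ and $\varepsilon>0$, $P(W_n\ge\varepsilon)\le C\exp(-cn\varepsilon^2)$.*

PROOF. Each matrix entry has weights $w_j$ with $\sum w_j^2\le nM$. The sets $\{(x,z):z\le x't\}$ are half-spaces. Their $L^2$ covering numbers at radius $\delta<1$ are therefore at most $C\delta^{-C}$ under every probability measure, and in particular under the one with masses proportional to $w_j^2$ at $(x_j,Z_j)$. Symmetrisation and the entropy bound for Rademacher sums give $EW_n\le Cn^{-1/2}$. For these three facts, see van der Vaart and Wellner (1996), Theorem 2.6.7, Lemma 2.3.6 and Corollary 2.2.8.

Changing $Z_j$ changes $W_n$ by at most $|x_j|^2/n$. The inequality of McDiarmid (1989) then gives $P(W_n\ge EW_n+s)\le\exp(-2ns^2/M)$. □

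The next inequality holds for every sample, so $t$ and $k$ may depend on the data.

LEMMA 3.2. *Let $e_j(y)=I(Z_j\le y)-F(y)$. If $t\in\mathbb R^p$ and $k$ has total variation at most $V_0$ on $\mathbb R$, then*

$$\Big|n^{-1}\sum_{j=1}^nx_j\int\{e_j(y+x_j't)-e_j(y)\}k(y)dy\Big|\le V_0W_n|t|.$$

PROOF. For constant $k$ the vector vanishes, by (2.2). For $k(y)=I(y\ge v)$ it equals

$$-\int_0^1n^{-1}\sum_{j=1}^nx_jx_j't\,e_j(v+ux_j't)du,$$

which has norm at most $W_n|t|$. A general $k$ is, almost everywhere, a constant plus a mixture of such indicators with respect to a signed measure of total variation at most $V_0$. □

For the rest of this section put $t=\theta_n-\theta_0$, and

$$\Delta_j(y)=F(y+x_j't)-F(y),\qquad\bar\Delta=n^{-1}\sum\Delta_j,$$

$$S(y)=n^{-1}\sum x_je_j(y),\qquad N(y)=n^{-1}\sum x_j\{I(r_j\le y)-I(Z_j\le y)\}.$$

Then $G_n-F=N_1+S_1$, and

$$|S|\le W_n,\qquad|G_n-F-\bar\Delta|\le W_n,\qquad\int|N_1|\le|t|,\qquad\int|\Delta_j|=|x_j't|. \tag{3.1}$$

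Let $h[u,v]=\int_0^1h(u+w(v-u))dw$, so that $H(v)-H(u)=(v-u)h[u,v]$. Define

$$h_j=h[F,F+\Delta_j],\qquad k_1=h[F,G_n],\qquad k_i=h(G_n),\quad2\le i\le p.$$

LEMMA 3.3. *Suppose that* (H1) *or* (H2) *holds. For any initial estimator and $1\le i\le p$,*

$$R_{ni}=n^{-1}\sum_{j=1}^nx_{ji}\int\Delta_j(h_j-k_i)dy-\int S_i\{k_i-h(F)\}dy+\rho_i, \tag{3.2}$$

*where $|\rho_i|\le VW_n|t|$.*

PROOF. Fubini's theorem gives $T(G_n)-T(F)=-\int\{H(G_n)-H(F)\}dy$. Use this and $t_1=0$ for $i=1$, and use $\sum_jx_{ji}=0$ for $i\ge2$. In both cases, the $i$-th component of $\lambda_n-\theta_0-T(F)a_1$ is $t_i-\int(N_i+S_i)k_i$. Since $\ell_n=-\int Sh(F)$,

$$R_{ni}=t_i-\int N_ik_i-\int S_i\{k_i-h(F)\}.$$

By (2.2) applied to $H\circ F$, we have $\int\Delta_jh_j=x_j't$. Hence $t_i=n^{-1}\sum x_{ji}\int\Delta_jh_j$. Each $k_i$ is an average of compositions of $h$ with monotone functions, so it has variation at most $V$. Lemma 3.2 now allows us to replace $\int N_ik_i$ by $n^{-1}\sum x_{ji}\int\Delta_jk_i$, with error at most $VW_n|t|$. □

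The two initial estimators are accurate on a scale determined by $F$ itself.

LEMMA 3.4. *Let $F$ be arbitrary. If $\theta_n=\theta_n^K$, then*

$$Q(|t|)\le CW_n,\qquad\sup_y|G_n(y)-F(y)|\le CW_n. \tag{3.3}$$

*If $\theta_n=\theta_n^K$ or $\theta_n=\theta_n^W$, then*

$$B(|t|)\le CW_n|t|. \tag{3.4}$$

PROOF. The case $t=0$ is clear, so let $\xi_j=x_j't/|t|$. For $\theta_n^K$ we have $D_n(\theta_n^K)\le D_n(\theta_0)\le W_n$. Thus, for every $y$,

$$n^{-1}\sum\xi_j\{F(y+\xi_j|t|)-F(y)\}\le2W_n .$$

Every term of this sum is non-negative. With $a=(16M)^{-1/2}$, (2.1) gives $n^{-1}\sum\xi_jI(\xi_j\ge a)\ge a$. Therefore $aQ(a|t|)\le2W_n$, and subadditivity gives the first part of (3.3). Subadditivity and $|x_j|\ge1$ also give

$$|\Delta_j|\le2|x_j|Q(|t|). \tag{3.5}$$

The second part of (3.3) now follows from (3.1), and (3.4) follows from (2.3).

For $\theta_n^W$, let $F_n$ be the empirical distribution function of the $Z_j$. The minimising property says that $\int G_n(1-G_n)\le\int F_n(1-F_n)$. Also $G_n-F_n=N_1$ and $\int N_1=0$. By Lemma 3.2 and (3.1),

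$$0\le\int N_1(G_n+F_n)\le\int\bar\Delta(G_n+F_n)+2W_n|t|\le\int\bar\Delta(2F+\bar\Delta)+4W_n|t|.$$

By (2.2) applied to $F^2$, we have $\int\Delta_j(2F+\Delta_j)=x_j't$, and these numbers sum to zero. Consequently

$$4W_n|t|\ge\int\Big(n^{-1}\sum\Delta_j^2-\bar\Delta^2\Big)=\frac1{2n^2}\sum_{j,k}B((\xi_j-\xi_k)|t|).$$

Over all pairs, $(\xi_j-\xi_k)^2$ has mean 2 and mean square at most $8M$. By the Paley–Zygmund inequality, it is at least 1 for a proportion at least $1/(8M)$ of the pairs. The right side is therefore at least $B(|t|)/(16M)$. □

We can now prove the main representation.

THEOREM 3.1. *Suppose that Conditions* (i), (ii) *and* (H1) *hold and that $\theta_n=\theta_n^K$. Then for every $n$, every distribution function $F$ and every $0<\varepsilon<\alpha$,*

$$P\{|R_n|>C\varepsilon\,\Omega_F(\varepsilon)\}\le C\exp(-cn\varepsilon^2),$$

*where $c$ and $C$ depend only on $p$ and $M$.*

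PROOF. By Lemmas 3.1 and 3.4, outside an event of the stated probability each of $W_n$, $Q(|t|)$ and $\sup|G_n-F|$ is less than $\varepsilon$. Suppose that this is so. We need three bounds.

First, $|k_i(y)-h(F(y))|\le\nu\{u:|u-F(y)|<\varepsilon\}$. The set $\{y:|F(y)-u|<\varepsilon\}$ lies in $[q(u-\varepsilon),q(u+\varepsilon)]$, so

$$\int|k_i-h(F)|dy\le\Omega_F(\varepsilon).$$

Secondly, for $u\in[\alpha,1-\alpha]$ this closed interval has probability at least $2\varepsilon$, which exceeds $Q(|t|)$. Its length is therefore at least $|t|$. Integration with respect to $\nu$ gives

$$V|t|\le\Omega_F(\varepsilon).$$

Thirdly, let $v(u)$ be the variation of $h$ on $[0,u]$. Then $|h_j-h(F)|\le|v(F+\Delta_j)-v(F)|$. Applying (2.2) to the monotone function $v\circ F$ gives

$$\int|h_j-h(F)|dy\le V|x_j||t|\le|x_j|\Omega_F(\varepsilon).$$

Insert these bounds and (3.5) in (3.2) to obtain

$$|R_{ni}|\le\Big\{2n^{-1}\sum|x_j|^2(|x_j|+1)+2\Big\}\varepsilon\,\Omega_F(\varepsilon)\le C\varepsilon\,\Omega_F(\varepsilon).\qquad\square$$

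COROLLARY 3.1. *Assume the conditions of Theorem* 3.1.

(a) *If $h$ is Lipschitz, then $R_n=O_p(n^{-1})$ uniformly over any class of distributions on which $q(1-\alpha/2)-q(\alpha/2)$ is bounded.*

(b) *If $h$ and $q$ have no common discontinuity, then $R_n=o_p(n^{-1/2})$.*

(c) *Let $F_0$ have a positive continuous density and let $0\le\zeta<\alpha$. Then $R_n=O_p(n^{-1})$ uniformly over all $F=(1-\zeta)F_0+\zeta F_1$, with $F_1$ arbitrary.*

PROOF. Take $\varepsilon$ to be a large multiple of $n^{-1/2}$. In case (a), $\Omega_F(\varepsilon)\le2L\varepsilon\{q(1-\alpha/2)-q(\alpha/2)\}$ for $\varepsilon\le\alpha/2$. In case (b), $\Omega_F(\varepsilon)\to0$ by dominated convergence.

In case (c), fix $\alpha'\in(\zeta,\alpha)$. All the quantile functions map $[\alpha',1-\alpha']$ into one compact interval, on which $dF$ dominates a fixed positive multiple of Lebesgue measure. They are thus uniformly Lipschitz on $[\alpha',1-\alpha']$, and $\Omega_F(\varepsilon)=O(\varepsilon)$ uniformly. □

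For the trimmed mean, (b) carries Stigler's location condition over to regression. Part (c) gives the rate of Jurečková and Welsh over a full gross error neighbourhood.

For Lipschitz weights we can treat a general initial estimator, and also untrimmed $h$.

THEOREM 3.2. *Suppose that Conditions* (i), (ii) *and* (H2) *hold.*

(a) *If $\theta_n-\theta_0=O_p(n^{-1/2})$, then $R_n=O_p(B(n^{-1/2}))$.*

(b) *Both $\theta_n^K$ and $\theta_n^W$ are root-$n$ consistent, and with either of them $R_n=O_p(n^{-1})$.*

PROOF. Suppose first that $t=O_p(n^{-1/2})$. We have $|k_i-h(F)|\le L(|N_1|+|S_1|)$. By (3.1), the second term of (3.2) is at most

$$LW_n|t|+L\int_J|S|^2dy \tag{3.6}$$

in absolute value, for any interval $J$ outside which $k_i=h(F)$. For fixed $J$, we have $E\int_J|S|^2=pn^{-1}\int_JF(1-F)$.

If $E|Z|<\infty$, take $J=\mathbb R$. If $h$ is trimmed, take $J=[z_1,z_2]$ with $F(z_1+1)<\alpha/2$ and $F(z_2-1)>1-\alpha/2$. Since $\max|x_j't|\le(nM)^{1/4}|t|=o_p(1)$, both $k_i$ and $h(F)$ then vanish outside $J$ with probability tending to one. In either case (3.6) is $O_p(n^{-1})$.

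For the first term of (3.2), use

$$|h_j-k_i|\le L(|\Delta_j|+|\bar\Delta|+W_n),\qquad\int\Delta_j^2\le4|x_j|^2B(|t|).$$

The Cauchy–Schwarz inequality bounds that term by $CL\{B(|t|)+W_n|t|\}$. Hence

$$|R_n|\le CL\,B(|t|)+O_p(n^{-1}). \tag{3.7}$$

Part (a) follows from (2.3).

For (b), (3.4) and (2.3) give $B(1)\min(1,|t|)\le CW_n$, so $t=O_p(n^{-1/2})$. A second use of (3.4) gives $B(|t|)=O_p(n^{-1})$, and (3.7) applies. □

For untrimmed Lipschitz weights, a first moment thus replaces the tail condition of Jurečková and Welsh, which implies a finite variance. The same proof, with the second inequality in (3.1), shows that for every root-$n$ consistent $\theta_n$ and $i\ge2$,

$$R_{ni}=n^{-1}\sum_{j=1}^nx_{ji}\int\Delta_j\{h_j-h(F+\bar\Delta)\}dy+O_p(n^{-1}). \tag{3.8}$$

*Remark.* Integrating regression quantiles against $h$ does not give this representation for all $F$, even to first order. Let one unstandardised regressor take the values $-1,0,1$ equally often, let $\theta_0=0$, and let $Z$ be 0 or 1 with equal probabilities. Let $p_-,p_0,p_+$ be the proportions of zeros in the three groups.

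For $1/3<u<2/3$, the fitted values $v_\pm$ of the regression $u$-quantile at $\pm1$ lie in $[0,1]$, because moving either towards $[0,1]$ reduces the criterion. On $[0,1]^2$ the criterion is linear, which gives $v_\pm=I\{u>(2p_\pm+p_0)/3\}$ for almost all such $u$. For Lipschitz $h$ supported in $(1/3,2/3)$, the integrated slope is therefore $h(\frac12)(p_--p_+)/3+O_p(n^{-1})$. The linear term based on $\psi_F$ is $h(\frac12)(p_--p_+)/2$.

## 4. Lower bounds for *L*-estimators

We first show, by a two-point argument of Le Cam's type, that no estimator improves on Theorem 3.1 locally uniformly in $F$. The bound holds even if $\theta_0$ is known.

THEOREM 4.1. *Suppose that Conditions* (i), (ii), (H1) *and* (H3) *hold. There are positive $c,C,\varepsilon_0$, depending only on $h$ and $M$, with the following property. For every $F$ and $0<\varepsilon\le\varepsilon_0$, there is an $F^*$ with $\sup|F^*-F|\le2\varepsilon$ such that, for every $n$ and every real statistic $\hat\theta$,*

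$$\max_{G\in\{F,F^*\}}P_G\Big\{\Big|\hat\theta-\theta_{02}-n^{-1}\sum_{j=1}^nx_{j2}\psi_G(Z_j)\Big|\ge cn^{-1/2}\Omega_F(\varepsilon)\Big\}\ge c\exp(-Cn\varepsilon^2).$$

PROOF. We may assume that $\Omega_F(\varepsilon)>0$. Extend $h$ by zero to $\mathbb R$, and write $h=g_1-g_2$ with

$$g_1(u)=h(\min(u,u_1)),\qquad g_2(u)=h(u_2)-h(\max(u,u_2)).$$

Both functions are non-decreasing, and $\nu=dg_1+dg_2$. Put $\delta=2\varepsilon$ and $A_i^\pm=\int|g_i(F\pm\delta)-g_i(F)|dy$. These four numbers have sum at least

$$\int\nu\{u:|u-F(y)|<\delta\}dy\ge\Omega_F(\varepsilon).$$

Choose the sign for which $A=A_1^\pm+A_2^\pm\ge\Omega_F(\varepsilon)/2$, and drop the superscript.

Fix a smooth $w:[0,1]\to[0,1]$ which vanishes at the end points and equals 1 on $[\alpha/2,1-\alpha/2]$. Take $\varepsilon_0$ so small that $\delta\le\min(\alpha,u_2-u_1)/4$ and $\delta\sup|w'|\le1/2$. Let $g(u)=u\pm\delta w(u)$ and $F^*=g\circ F$.

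The variable $q(U)$ has law $F$ when $U$ is uniform, and law $F^*$ when $U$ has density $g'$. Also $\int1/g'=1+\int(g'-1)^2/g'\le1+C\varepsilon^2$. By the Cauchy–Schwarz inequality, every event $\mathcal A$ satisfies

$$P_F(\mathcal A)\le\{P_{F^*}(\mathcal A)\exp(Cn\varepsilon^2)\}^{1/2}. \tag{4.1}$$

Since $h(g(u))=h(u\pm\delta)$ for all $u\in[0,1]$, the function $\psi_{F^*}-\psi_F$ differs by a constant from

$$\varphi(z)=\int_{-\infty}^z\{h(F(y)\pm\delta)-h(F(y))\}dy .$$

We have $|\varphi|\le A$. Since $y<q(u)$ is equivalent to $F(y)<u$,

$$\varphi(q(u))=\begin{cases}0,&0<u\le\alpha-\delta,\\ \pm A_1,&u_1+\delta<u\le u_2-\delta,\\ \pm(A_1-A_2),&1-\alpha+\delta<u<1.\end{cases}$$

The three ranges have lengths bounded below, and $\max(A_1,A_2)\ge A/2$. Thus $\operatorname{Var}_F\varphi(Z)\ge cA^2$.

Because $\sum x_{j2}=0$, the two linear terms in the theorem differ by

$$X=n^{-1}\sum x_{j2}\{\varphi(Z_j)-E_F\varphi(Z)\}.$$

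Here $E_FX^2\ge cA^2/n$ and $E_FX^4\le CA^4/n^2$. The Paley–Zygmund inequality gives $P_F(|X|\ge2r)\ge c$, where $r$ is a sufficiently small fixed multiple of $n^{-1/2}\Omega_F(\varepsilon)$.

When $|X|\ge2r$, the number $\hat\theta-\theta_{02}$ is at distance at least $r$ from one of the two linear terms. If $\pi$ is the maximum in the theorem with threshold $r$, then (4.1) gives $c\le\pi+\{\pi\exp(Cn\varepsilon^2)\}^{1/2}$. The assertion follows. □

Every $G$ with $\sup|G-F|\le2\varepsilon$ has $\Omega_G(\varepsilon)\le\Omega_F(3\varepsilon)$. With $\varepsilon$ of order $n^{-1/2}$, Theorems 3.1 and 4.1 therefore identify the local minimax remainder as $n^{-1/2}\Omega_F(n^{-1/2})$, up to constant factors outside and inside $\Omega_F$. If $F$ has a positive continuous density, then so does $F^*$, and this order is $n^{-1}$.

Next we show that Theorem 3.2(b) depends on the choice of initial estimator. For Lipschitz $k$ and $0\le\pi\le1$, define

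$$K_\pi(s;k)=\int\int_{F(y)}^{F(y+s)}\big[k(u)-k\{\pi F(y+s)+(1-\pi)F(y)\}\big]du\,dy .$$

LEMMA 4.1. *Under* (H2) *and* (H4), *let $h^*(u)=\int_0^u\max(h',\kappa)$. Then $K_\pi(s;h)=K_\pi(s;h^*)+O(s^2)$, uniformly in $s\in\mathbb R$ and $\pi$, and*

$$\tfrac12\{\kappa(1-\pi)^2-L\pi^2\}B(s)\le K_\pi(s;h^*)\le\tfrac12LB(s). \tag{4.2}$$

PROOF. Put $\Delta=F(y+s)-F(y)$ and split the inner integral for $h^*$ at $F(y)+\pi\Delta$. The part ending at $F(y+s)$ lies between $\kappa(1-\pi)^2\Delta^2/2$ and $L\Delta^2/2$. The other part lies between $-L\pi^2\Delta^2/2$ and 0. This proves (4.2).

For $k=h-h^*$, the inner integral is at most $2L\Delta^2$ in absolute value, and it vanishes if both $y$ and $y+s$ lie in $[y_1,y_2]$. If $|s|\le\eta$, then $\Delta=O(|s|)$ uniformly over all other $y$, by (H4). As $\int|\Delta|=|s|$, we obtain $K_\pi(s;k)=O(s^2)$. If $|s|>\eta$, use $B(s)\le|s|\le s^2/\eta$. □

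THEOREM 4.2. *Suppose that* (H2) *and* (H4) *hold and that $F$ has no square integrable density. Consider the two-sample design, with $p=2$ and a proportion $\pi_n$ of the observations at the positive design point. Let $\pi_n\to\pi>0$, where $L\pi^2<\kappa(1-\pi)^2$. If $n^{1/2}(\theta_{n2}-\theta_{02})$ has a limit law with no atom at zero, then $R_{n2}/B(n^{-1/2})$ is bounded away from zero and infinity in probability. In particular, $nR_{n2}\to\infty$ in probability.*

PROOF. Let $d_n=\{\pi_n(1-\pi_n)\}^{1/2}$. The two values of $x_{j2}$ are $d_n/\pi_n$ and $-d_n/(1-\pi_n)$, and they differ by $1/d_n$. After a translation of $y$, (3.8) becomes

$$R_{n2}=d_nK_{\pi_n}(t_2/d_n;h)+O_p(n^{-1}).$$

By Lemma 4.1, for large $n$ this lies between two fixed positive multiples of $B(t_2/d_n)$, up to $O_p(n^{-1})$. By (2.3), $B(t_2/d_n)/B(n^{-1/2})$ is bounded away from zero and infinity in probability. Finally, $nB(n^{-1/2})\to\infty$ by Lemma 2.1. □

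The theorem applies to the least squares start if $0<\operatorname{Var}Z<\infty$. If $0<E\psi_F(Z)^2<\infty$, it also applies when the start is the slope of the estimator in Theorem 3.2(b). In that case one step has remainder $O_p(n^{-1})$, and two steps do not.

## 5. Representations for *M*-estimators

For an *M*-estimator, the size of the non-linear term is determined by the estimator's own error.

THEOREM 5.1. *Suppose that Conditions* (i), (ii), (H2) *and* (H5) *hold. Then a related M-estimator exists. For every such estimator, $m_n=\mu_n-\theta_0$ satisfies*

$$m_n=\ell_n+n^{-1}\sum_{j=1}^nx_jK_0(x_j'm_n;h)+O_p(n^{-1})=\ell_n+O_p(B(n^{-1/2})). \tag{5.1}$$

PROOF. By Fubini's theorem and (2.2),

$$\Lambda(s):=\int\{F(y+s)-F(y)\}h(F(y))dy=E\int_{Z-s}^Zh(F(y))dy=s-K_0(s;h). \tag{5.2}$$

Put $U_n(m)=n^{-1}\sum x_j\psi_F(Z_j-x_j'm)$. Lemma 3.2 with $k=h(F)$ gives

$$\Big|U_n(m)-\ell_n+n^{-1}\sum x_j\Lambda(x_j'm)\Big|\le VW_n|m|. \tag{5.3}$$

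The one-sided limits of $\Lambda(s)/s$ at zero are $Eh(F(Z-))$ and $Eh(F(Z))$. Hence $s\Lambda(s)\ge\gamma s^2$ near zero, for some $\gamma>0$. On the sphere $|m|=bn^{-1/2}$, with $b$ fixed, we have $\max|x_j'm|\to0$. For large $n$, it follows that

$$m'U_n(m)\le|m||\ell_n|-(\gamma-VW_n)|m|^2$$

on this sphere. Since $\ell_n=O_p(n^{-1/2})$, the right side is negative with probability arbitrarily close to one when $b$ and then $n$ are large.

By Brouwer's theorem, a continuous vector field pointing inwards on a sphere vanishes somewhere in the ball. A zero of $U_n$ nearest the origin therefore yields a solution of (1.3).

The first equality in (5.1) follows from (1.3), (5.2) and (5.3). The second follows from $|K_0(s;h)|\le LB(s)/2$, (2.3) and Condition (ii). □

The non-linear term cannot cancel from the slope, whatever the design. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

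THEOREM 5.2. *Suppose that Conditions* (i), (ii), (H2), (H4) *and* (H5) *hold and that $F$ has no square integrable density. Then there is a $c_0>0$ such that every related M-estimator satisfies*

$$\liminf_{n\to\infty}P\{|\Pi(\mu_n-\theta_0-\ell_n)|\ge c_0B(n^{-1/2})\}>0 .$$

PROOF. Let $K(s)=K_0(s;h^*)$. By Lemma 4.1, we may replace $K_0(\cdot;h)$ by $K$ in (5.1), and $\kappa B/2\le K\le LB/2$. The calculation in (5.2) gives

$$K'(s)=\int_0^1h^*(u)du-Eh^*(F(Z-s))$$

almost everywhere. Thus $K$ is convex, and it is non-decreasing on $[0,\infty)$.

Let $\tau,\beta>0$ and $\rho=\beta/\tau$, and let $\xi_j=x_j'e$ for a unit vector $e\in\mathcal T$. We bound $\xi_j\{K(\tau+\beta\xi_j)-K(\tau)\}$ from below in three cases.

- If $\xi_j>0$, convexity gives the bound $\rho\xi_j^2K(\tau)\ge\kappa\rho\xi_j^2B(\tau)/2$.
- If $-1/\rho\le\xi_j\le0$, the term is non-negative.
- If $\xi_j<-1/\rho$, it is at least $-L|\xi_j|B(\rho|\xi_j|\tau)/2\ge-2L\rho^2|\xi_j|^3B(\tau)$.

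Now $\sum\xi_j=0$, and $n^{-1}\sum(\xi_j^+)^2\ge1/(4M)$ by (2.1). For $\rho\le\rho_0=\kappa/(32LM^2)$, we conclude that

$$n^{-1}\sum\xi_jK(\tau+\beta\xi_j)\ge\Big(\frac{\kappa\rho}{8M}-2LM\rho^2\Big)B(\tau)\ge\frac{\kappa\beta}{16M}\,\frac{B(\tau)}\tau . \tag{5.4}$$

Write $m_n=\tau a_1+\beta e$ with $\beta=|\Pi m_n|$, and put $d=|\Pi(m_n-\ell_n)|$. Since $\max|x_j|^2/n\to0$, the vector $n^{1/2}\ell_n$ has a non-singular normal limit. Hence the event

$$n^{1/2}\ell_{n1}\ge2,\qquad\rho_0/2\le n^{1/2}|\Pi\ell_n|\le3\rho_0/4$$

has a positive limiting probability. We work on this event. As $K\ge0$, the first component of (5.1) shows that $\tau\ge n^{-1/2}$, except on a set whose probability tends to zero.

If $d>\rho_0n^{-1/2}/4$, then $d>\rho_0B(n^{-1/2})/4$ by (2.3). Otherwise $\rho_0/4\le n^{1/2}\beta\le\rho_0$, so (5.4) applies. Since $B(s)/s$ is non-decreasing, (5.1) then gives

$$d\ge e'(m_n-\ell_n)\ge\frac{\kappa\rho_0}{64M}B(n^{-1/2})-O_p(n^{-1}).$$

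The last term is negligible by Lemma 2.1. □

## 6. Asymptotic relations

The preceding results determine the range of the $O_p(n^{-1})$ relation.

THEOREM 6.1. *Suppose that Conditions* (i), (ii), (H2) *and* (H5) *hold, and let $\mu_n$ be a related M-estimator. For every root-$n$ consistent initial estimator,*

$$\lambda_n-\mu_n-T(F)a_1=O_p(B(n^{-1/2})). \tag{6.1}$$

*If* (H4) *also holds, then the following statements are true.*

(a) *The left side of* (6.1) *is $O_p(n^{-1})$ for all root-$n$ consistent initial estimators if and only if $F$ has a square integrable density.*

(b) *It is $o_p(n^{-1/2})$ for all such initial estimators if and only if $F$ is continuous.*

(c) *If $F$ has no square integrable density and $\theta_n$ is $\theta_n^K$ or $\theta_n^W$, then the slope difference $\Pi(\lambda_n-\mu_n)$ is not $o_p(B(n^{-1/2}))$.*

PROOF. Theorems 3.2(a) and 5.1 give (6.1). Theorems 3.2(b) and 5.2 give (c), because $nB(n^{-1/2})\to\infty$. Statements (a) and (b) follow from (6.1), (c) and the two limits in Lemma 2.1. □

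*Example.* Every order $n^{-s}$ with $1/2\le s<1$ occurs arbitrarily near the normal distribution $\Phi$. Let $h$ be smooth and trimmed, and choose $z_0$ with $h'(\Phi(z_0))>0$. Put $F=(1-\zeta)\Phi+\zeta F_\gamma$, where $F_\gamma(z)=(z-z_0)^\gamma$ on $[z_0,z_0+1]$ and $0\le\gamma\le1/2$. For $\gamma=0$, this means a point mass at $z_0$.

Conditions (H2), (H4) and (H5) hold for all small $\zeta>0$. For $\gamma>0$, direct integration gives $B(s)\asymp s^{1+2\gamma}+s^2\int_s^1y^{2\gamma-2}dy$, and for $\gamma=0$ we have $B(s)\asymp s$. With the initial estimators of Theorem 6.1(c), the exact order of the slope difference is therefore

$$n^{-1/2-\gamma}\quad(0\le\gamma<1/2),\qquad n^{-1}\log n\quad(\gamma=1/2).$$

In all these cases the *L*-estimator itself has $R_n=O_p(n^{-1})$.

In this example the weight function was given first, and its related score inherited the irregularity of $F$. If a smooth score is given first, the relation survives every contamination.

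THEOREM 6.2. *Suppose that Conditions* (i) *and* (ii) *hold. Let $F=(1-\zeta)F_0+\zeta F_1$, where $0\le\zeta<1$, $F_0$ has a positive continuous density and $F_1$ is arbitrary. Let $\psi$ be non-decreasing and non-constant, with a compactly supported Lipschitz derivative, and suppose that $E\psi(Z)=0$. Put $h(u)=\psi'(q(u))/E\psi'(Z)$. Then $\psi_F=\psi/E\psi'(Z)$. If $\theta_n$ is $\theta_n^K$ or $\theta_n^W$, every related M-estimator satisfies*

$$\lambda_n-\mu_n-T(F)a_1=O_p(n^{-1}).$$

PROOF. The function $F$ is strictly increasing, and $q$ is Lipschitz on compact subsets of $(0,1)$. Hence $h$ is trimmed and Lipschitz. Since $q(F(y))=q(F(y-))=y$, we have

$$h(F(y))=h(F(y-))=\psi'(y)/E\psi'(Z).$$

This identifies $\psi_F$ and verifies (H5). By (5.2), $\Lambda'$ is Lipschitz and $\Lambda'(0)=1$, so $K_0(s;h)=O(s^2)$. The first equality in (5.1) now gives $\mu_n-\theta_0=\ell_n+O_p(n^{-1})$. Theorem 3.2(b) completes the proof. □

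Theorem 6.2 also shows that Condition (H4) cannot simply be omitted from Theorem 5.2 or Theorem 6.1(c).
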